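# Stability Critical Subgraphs and Excluded Even Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The defect of a graph $G=(V,E)$ is $|V|-2\alpha(G)$. Sewell and Trotter introduced the class $T^\delta$ of graphs in which every connected stability critical subgraph has defect at most $\delta$. The classes $T^0$ and $T^1$ are obtained by excluding the even subdivisions of $K_3$ and of $K_4$, respectively. We prove that, for every $\delta$, the class $T^\delta$ is obtained by excluding the even subdivisions of finitely many graphs. Consequently $T^\delta$ has a polynomial time recognition algorithm for each fixed $\delta$. The proof is not effective: it produces neither the excluded graphs nor a bound on their size. We also show that excluding the connected critical graphs of defect exactly $\delta+1$, which suffices for $\delta\le1$, does not always suffice.

&nbsp;

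A graph is stability critical, or simply critical, if deleting any edge raises its stability number. Chvátal [3] showed that connected critical graphs yield rank facets of the stable set polytope. Sewell and Trotter [20] showed that every nontrivial rank facet comes from such a subgraph. They sorted these inequalities by defect into relaxations $P^0(G)\supseteq P^1(G)\supseteq\cdots$. If $G\in T^\delta$ has no isolated nodes, then maximizing $\mathbf 1x$ over $P^\delta(G)$ gives $\alpha(G)$, and the dual has an integral optimum. Together with the work of Lovász and Schrijver [15], this gives a polynomial time maximum stable set algorithm on $T^\delta$ for fixed $\delta$.

One would therefore like to know which graphs belong to $T^\delta$. The class $T^0$ consists of the bipartite graphs. Answering a question of Chvátal, Sewell and Trotter [19] proved that $T^1$ consists of the graphs with no even subdivision of $K_4$. Fiorini and Joret [5] found a shorter proof, and Kawarabayashi, Li and Reed [10] gave a recognition algorithm. We know of no corresponding result for any $\delta\geq2$. The finite basis theorem of Lovász [13], and its extension to facets [12], treat one value of the defect at a time, whereas $T^\delta$ forbids infinitely many values. The Graph Minor Theorem does not apply either, since $T^\delta$ is not closed under minors.

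Our main result is that *for every $\delta$ there is a number $f(\delta)$ such that every connected critical graph of defect greater than $\delta$ contains one whose defect is greater than $\delta$ and at most $f(\delta)$*. Section 2 studies a hypothetical infinite family of minimal graphs. Section 3 draws a large part of each of them in a surface, and Section 4 bounds the number of odd faces. Section 5 embeds a part of one graph in another, which proves the theorem and yields the recognition algorithm. Section 6 shows that $f(\delta)=\delta+1$ is false in general.

Several methods are borrowed. The use of linked separations, surfaces and vortices is modeled on the well-quasi-ordering proofs of Robertson and Seymour [18]. The replacement of equivalent pieces is the finite integer index method [1]. Odd paths attached to a wall, and the arguments for rerouting them, come from Reed [17] and from Huynh, Joos and Wollan [9]. Related structure theory has been applied to stable set algorithms in [2, 6].

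## 1 Definitions and Notation

Graphs are finite, and only auxiliary graphs may have parallel edges. Subgraphs need not be induced. An edge $e$ of $G$ is *critical* if $\alpha(G-e)>\alpha(G)$. An *even subdivision* replaces each edge by a path of odd length. We write $\delta(G)$ for the defect and $\mu(G)$ for the *cycle rank*, the dimension of the cycle space. Deleting at most $\mu(G)$ nodes leaves a forest, so $\delta(G)\le\mu(G)$. For treewidth, walls and surfaces see [4, 16].

Deleting noncritical edges one at a time produces a critical spanning subgraph that retains every critical edge. Hence any connected subgraph formed by critical edges lies in a connected critical subgraph.

Let $G$ be connected and critical, with at least three nodes. The following facts can be found in [14, Chapter 12].

- $G$ is 2-connected, and its degrees are at most $\delta(G)+1$ (Hajnal).
- $|N(X)|>|X|$ for every nonempty stable set $X$ (from an inequality of Surányi).
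- Even subdivision preserves criticality and defect. Unless $G$ is a cycle, so does replacing a path of length three, with inner nodes of degree two, by an edge.

**Theorem 1 (Lovász [13])** *For each $\delta\ge1$, the connected critical graphs of defect $\delta$ are the even subdivisions of finitely many graphs. In particular, their cycle rank is bounded.*

A *rooted graph* is a graph $P$ with an ordered list $T$ of distinct nodes. Its *profile* is the function $S\mapsto\alpha(P)-\alpha(P-S)$ on the subsets of $T$. For given $|T|$ there are finitely many profiles. If $J$ and $P$ are glued along their roots, then

$$\alpha(J\cup P)=\max_{S\subseteq T}\{\alpha(J-S)+\alpha(P-S)-|T\setminus S|\}.\tag{1}$$

For "$\le$", let $S$ be the roots missed by a maximum stable set. For "$\ge$", combine two stable sets and keep a root only if it lies in both. By (1), which edges of $P$ are critical in $J\cup P$ depends on $J$ only through its profile.

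An *expansion* of $P$ is obtained as follows. Replace each node by a tree. One color class of the tree is called *principal*, and all its other nodes have degree two. Replace each edge $uv$ by an odd path between principal nodes of the trees of $u$ and $v$. Replace each root by a principal node of its tree. An expansion has the same cycle rank as $P$. It arises by repeated *splitting*, in which a node $v$ is replaced by a path $v'xv''$ and its edges are distributed arbitrarily between $v'$ and $v''$.

A *piece* of $G$ is a rooted subgraph $P$ containing every edge of $G$ incident to a nonroot of $P$. Its *size* is its number of edges. Its *complement* consists of the roots and all nodes and edges not in $P$. Every edge set defines a piece, whose roots are the nodes incident to edges both in and out of the set.

## 2 Pieces of Minimal Critical Graphs

In this section we show that minimal graphs outside $T^\delta$ have few small separations and no large complete minors.

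Fix $\delta\ge1$. By Theorem 1, choose $m\geq2$ so that every connected critical graph of defect at most $\delta$ has cycle rank less than $m$. An *obstruction* is a connected critical graph of defect greater than $\delta$ whose proper subgraphs all lie in $T^\delta$. It is *reduced* if no two nodes of degree two are adjacent. Every obstruction is an even subdivision of a reduced one.

**Until Theorem 20 we assume that there is an infinite sequence $G_1,G_2,\ldots$ of nonisomorphic reduced obstructions.** We write $G$ for $G_n$, and all objects constructed from $G$ depend on $n$. A quantity is *large* if it tends to infinity with $n$, and *bounded* if it is bounded independently of $n$. We pass to subsequences without comment. Thus every integer quantity considered is either large or bounded, and a bounded one may be taken to be constant.

**Lemma 2** *The degrees of $G$ are bounded. A large piece with boundedly many roots has a component of large cycle rank.*

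**Proof.** Let $uv$ be an edge. Every other edge $e$ at $v$ is critical in $G-u$, since a maximum stable set of $G-e$ contains $v$ and misses $u$ (compare [5]). These edges lie in a connected critical proper subgraph of $G$, so $d(v)-1\le\delta+1$.

A large piece with boundedly many roots has a large component. Its nonroots have degree at least two, and no two of degree two are adjacent. Hence it has a large number of nodes of degree at least three, and $2\mu-2=\sum_v(d(v)-2)$ is large. ∎

We shall often use the following observation. Let $J$ be 2-connected with bounded degrees, let $Z$ be a bounded node set, and let $B$ be a block of $J-Z$. Then

$$\text{only boundedly many nodes of }B\text{ are incident to edges outside }B.\tag{2}$$

Indeed, such a node is a neighbor of $Z$ or a cutnode of $J-Z$. The parts hanging from distinct cutnodes of $B$ are disjoint, and each contains a neighbor of $Z$.

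**Lemma 3** *(i) Suppose that some connected subgraph of $J$, formed by critical edges of $J$, has cycle rank at least $m$. Then no expansion of $J$ is a proper subgraph of an obstruction.*

*(ii) Let $P$ and $P'$ be pieces of obstructions whose complements have the same profile. If a component of $P$ has cycle rank at least $m$, then no proper subgraph of $P'$, with the roots of $P'$, is an expansion of $P$.*

**Proof.** Splitting raises the stability number of any graph by exactly one, so critical edges stay critical. Suppose that $v''$ receives a critical edge $e$, and let $S$ be a maximum stable set of $J-e$. Then $(S\setminus\{v\})\cup\{v',x\}$ shows that $v'x$ is critical. The same holds with $v'$ and $v''$ exchanged. Thus splitting preserves the hypothesis of (i). Every expansion therefore contains a connected critical graph of cycle rank at least $m$, and this graph has defect greater than $\delta$.

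For (ii), glue $P$ to the complement of $P'$. By (1), all edges of $P$ are critical in the resulting graph, and (i) applies. ∎

**Lemma 4** *For fixed $k$, every chain $E_1\subsetneq E_2\subsetneq\cdots$ of edge sets of $G$, each with at most $k$ roots, has bounded length. A large piece with boundedly many roots has large treewidth.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Divide a large chain into a large number of large segments. By induction, in some segment no edge set lying between the first and last members has fewer than $k$ roots. By Menger's theorem, $k$ disjoint paths join the roots of the first member to those of the last. Each path contains exactly one root of each member of the segment. Order the roots accordingly.

Label each member by the profile of its complement and by the parities of the positions of its roots along the paths. There are equally labeled members $E_s\subset E_t$ with both $E_s$ and $E_t\setminus E_s$ large. Adding to $E_s$ the $k$ even subpaths leading to the roots of $E_t$ gives an expansion of $E_s$ inside $E_t$. It is proper, since $E_t\setminus E_s$ contains a cycle by Lemma 2. This contradicts Lemma 3(ii).

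A large piece of bounded treewidth has a branch decomposition of bounded width. Its subcubic tree contains a long path, which gives a forbidden chain. ∎

**Lemma 5** *A bipartite piece $P$ with boundedly many roots has bounded size. If it has at most three roots, it is a forest.*

**Proof.** We may assume that the complements of the pieces all have one profile. Fix one of these complements, $J$. All edges of $P$ are critical in $J\cup P$, so each component of $P$ lies in a connected critical subgraph of $J\cup P$. This subgraph becomes bipartite when $V(J)$ is deleted, so its defect is at most $|V(J)|$. Theorem 1 and Lemma 2 give the first assertion.

Now let $|T|\le3$. By (1), each edge of $P$ is critical in $P-S$ for some $S\subseteq T$. Let $A$ be a color class. Attach a pendant node to each root outside $A$, add it to $A$, and make it the root instead. Call the result $P^+$, with roots $T^+\subseteq A$. Up to an additive constant, retaining a pendant node has the same effect on $\alpha$ as deleting it together with its neighbor. By Kőnig's theorem, each edge of $P$ therefore belongs to every maximum matching of $P^+-S$, for some $S\subseteq T^+$.

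In the transversal matroid on $A$, fix a basis $I$ of $A\setminus T^+$. Let $I\cup T_1,\ldots,I\cup T_p$, where $p\le3$, be its extensions to bases. Let $M_s$ be any maximum matching covering $I\cup T_s$. For each $S\subseteq T^+$, one of these matchings restricts to a maximum matching of $P^+-S$. Hence $E(P)\subseteq\bigcup_sM_s$, and we may assume $p\geq2$.

The sets $T_1\triangle T_s$, for $s>1$, have two elements each and share an element $t$. An even $M_1$-alternating path joins $t$ to the other element of $T_1\triangle T_s$. Orient the edges so that these alternating paths are directed. We may then choose them so that their union is an arborescence, and take $M_s$ to be $M_1$ switched along the corresponding path. Every edge of $M_1$ meeting the arborescence belongs to it. Thus $\bigcup_s M_s$ is a forest. ∎

We need one explicit critical graph $F$. Take a cycle $z\,a_1b_1a_2b_2\cdots a_mb_m\,z$. Inside it, draw nodes $c_1,\ldots,c_m$, and join $c_s$ to $a_s$, $b_s$ and $z$. Then $\alpha(F)=m$ and $\mu(F)=2m+1$. Each edge is the only edge spanned by some set of $m+1$ nodes. For an edge of a triangle $a_sb_sc_s$, take its ends and all $c_t$ with $t\ne s$. For the other edges use

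$$\{z,b_1,\ldots,b_s,a_{s+1},\ldots,a_m\}\quad\text{or}\quad\{z,b_1,\ldots,b_{s-1},c_s,a_{s+1},\ldots,a_m\}.$$

So $F$ is critical. Since $\mu(G)$ is large, Lemma 3(i) shows that

$$G\text{ contains no expansion of }F.\tag{3}$$

Fix a planar expansion $F'$ of $F$ with maximum degree three. A *switch* is a graph with two specified *ends* that are joined in it by paths of both parities. By (3), $G$ contains no graph obtained from $F'$ by replacing every edge by a switch.

An *odd $K_\ell$-minor* consists of $\ell$ disjoint trees, pairwise joined by edges, with a 2-coloring that is proper on the trees and makes the joining edges monochromatic.

**Theorem 6 (Geelen, Gerards, Reed, Seymour and Vetta [7])** *(i) For any node set $Y$ of a graph, either there are $k$ disjoint odd paths with both ends and no other nodes in $Y$, or at most $2k-2$ nodes meet all such paths.*

*(ii) For each $\ell$ there is a $t$ with the following property. If a graph $J$ has a complete minor with at least $t$ branch sets and no odd $K_\ell$-minor, then for some set $Z$ of fewer than $8\ell$ nodes, the block of $J-Z$ meeting the branch sets that avoid $Z$ is bipartite.*

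**Lemma 7** *There is a fixed $t$ such that $G$ has no $K_t$-minor.*

**Proof.** Replace each edge of $F'$ by an edge, a triangle and an edge in series. The result has maximum degree three; let $\ell$ be its number of nodes. An odd $K_\ell$-minor contains a subdivision of it in which all the triangles become odd cycles. This is $F'$ with every edge replaced by a switch, so $G$ has no odd $K_\ell$-minor. If $G$ had a large complete minor, Theorem 6(ii) and (2) would give a large bipartite piece with boundedly many roots, contrary to Lemma 5. ∎

## 3 Drawing a Piece in a Surface

In this section we represent a large piece of $G$ by a graph in a surface. We use the following part of [4, Theorem 2], with $\beta=3$.

**Theorem 8 (Diestel, Kawarabayashi, Müller and Wollan)** *For each $t\geq5$ there is an integer $a$ such that, for every $r$, every graph $J$ with no $K_t$-minor and sufficiently large treewidth has the following structure.*

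*For some set $A$ of at most $a$ nodes, $J-A$ is the edge-disjoint union of a graph $J_0$, at most $a$ disjoint graphs called vortices, and any number of graphs called flaps. The vortices and flaps meet each other only in $J_0$, and their nodes in $J_0$ are their terminals. The graph $J_0$ is drawn in a surface of Euler genus at most $a$. Each vortex and flap has a disc meeting $J_0$ exactly in its terminals, which lie on the boundary. These discs have disjoint interiors. Moreover:*

*(a) A flap has at most three terminals. Any two are joined in the flap by a path avoiding the third. For any ordering $x,y,z$ of three terminals, such paths from $x$ to $y$ and from $y$ to $z$ can be chosen to meet only in $y$.*

*(b) After the terminals of each flap are made pairwise adjacent, $J_0$ contains an $r$-wall.*

*(c) A vortex with terminals $w_1,\ldots,w_p$, in order around its disc, has a path decomposition $V_1,\ldots,V_p$ in which the terminals in $V_s$ are $w_{s-1}$ and $w_s$ (with $w_0=w_1$). The sets of nonterminals in $V_s\cap V_{s+1}$ have a common size $q\le a$. There are $q$ disjoint paths, called tracks, that avoid the terminals and pass from each of these sets to the next inside the bag between them.*

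*(d) For each vortex, a further path, disjoint from its tracks and contained in the vortex and the flaps, meets $J_0$ exactly in $w_1,\ldots,w_p$, in this order.*

By Lemma 4, we can choose a large edge set $P$ with at most $2a+2$ roots such that all its proper subsets with at most $2a+2$ roots have bounded size. It has large treewidth. Apply Theorem 8 to $P$, with $r$ large.

Assign each edge of a vortex to a bag containing its ends. A bag with its edges is a *cell*. The part of the path in (d) between the terminals of a cell is the *segment* of that cell. It lies either in the cell or in one flap.

Call a node *exposed* if it is a root of $P$ or a neighbor of $A$. We declare the following objects *dirty*:

- each flap with an exposed nonterminal;
- the first and last cell of each vortex;
- for each exposed nonterminal of a vortex, one cell containing it;
- each cell whose segment lies in a dirty flap.

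The others are *clean*. A node of $J_0$ is *bad* if it is exposed or is a terminal of a dirty object. The number of bad nodes is bounded.

A clean flap is a piece rooted at its terminals. If it has at most one terminal it has no edges, and we discard it. Otherwise, if it is bipartite, Lemma 5 and (a) show that it is a path between two terminals. If that path is the segment of a cell, add it to the cell; if not, draw it as part of $J_0$. Now all clean flaps are nonbipartite. A clean cell is a piece with at most $2a+2$ roots, so clean cells have bounded size.

We form a drawn graph $M_0$ whose edges have parities $\pi(e)\in\mathbb Z_2$. Start with $J_0$, all of whose edges have parity 1. For every two terminals of a clean flap, draw two parallel *flap edges* of different parities, bounding a face. For every clean cell, join its terminals inside the disc of the vortex, close to the boundary. If the cell contains its segment, use one *cell edge*, with the parity of the segment. Otherwise use another pair of flap edges, belonging to the flap that contains the segment. The *inner side* of a cell edge is the side facing the center of the vortex. Parities of paths and faces always refer to $\pi$.

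The graph $M_0$ has bounded degrees and, by (b), large treewidth. For $M\subseteq M_0$, let $\partial M$ be the set of nodes of $M$ that are bad or incident to an edge of $M_0$ outside $M$. A *region* is a 2-connected subgraph $M$ of large treewidth with $\partial M$ bounded.

**Lemma 9** *A region exists.*

**Proof.** Take a block $M$ of $M_0$ of large treewidth. Let $C$ be a component of $M_0-x$ hanging from a cutnode $x$ of $M$. If $C$ contains a terminal of a vortex, follow the consecutive terminals in a direction avoiding $x$; this leads to a bad node in $C$. If $C$ contained neither such a terminal nor a bad node, $x$ would be a cutnode of $G$. So every such $C$ contains a bad node, and $\partial M$ is bounded. ∎

We regard each region $M$ as drawn in its own closed surface $\Sigma$, obtained by capping its facial walks with discs. Its Euler genus is bounded. A face on the inner side of a cell edge is incident to $\partial M$, as one sees by following it along the vortex. By (2), if $Z$ is bounded, every block of $M-Z$ of large treewidth is again a region.

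Suppose that a subgraph of $M_0$ has no cycle made of the edges of a single flap. Then it can be *realized* by a subdivision in $G$: use the segments for the cell edges and (a) for the flap edges. Only the parities of flap edges may change.

**Lemma 10** *Let $J\subseteq M_0$ be a path containing a flap edge, or the union of two paths with the same ends and different parities. Then $G$ contains a switch with the same ends, consisting of realizations of edges of $J$ and at most one flap having an edge in $J$.*

**Proof.** It suffices to treat a path with a flap edge. Let $x,y$ be the first and last terminals of that flap on the path, and let $C$ be an odd cycle of the flap. We need two disjoint paths in the flap from $C$ to $\{x,y\}$. If a single node separated them, then by the 2-connectivity of $G$ it would separate a third terminal from $\{x,y\}$ in the flap. This contradicts (a). ∎

A *hub* in a region $M$ is a large wall, drawn in the standard way in a closed disc $D^+$ bounded by its perimeter, such that every face whose closure meets $D^+$ is even and is not incident to $\partial M$. No flap edge or cell edge has an end in $D^+$. Thus the graph in $D^+$ is a bipartite subgraph of $G$, and its nodes have the same incident edges in $M$ as in $G$.

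**Lemma 11** *Every region has a hub, which may be chosen to avoid the closures of any bounded set of faces.*

**Proof.** A large wall in a surface of bounded genus has a large subwall drawn in the standard way in a disc [4, Lemma 7]. Shrink it to avoid the given faces and those incident to $\partial M$. If the disc of some large subwall contains no odd face, one further shrinking gives a hub.

Otherwise there is a fixed $s$ such that the disc of every $s$-subwall contains an odd face. Choose a subdivision of $F'$ in the wall in which the path for each edge passes through its own $s$-subwall, far from the other paths. The part of $M$ in the disc of that subwall is 2-connected and has an odd cycle, so it joins any two of its nodes by paths of both parities. Lemma 10 now replaces every edge of $F'$ by a switch in $G$, a contradiction. ∎

Given a hub, let $D$ be the disc of a large central subwall, surrounded by a large number of disjoint concentric cycles, the *layers*. Choose a large set $Y$ of nodes on the top row of this subwall, in distinct columns and in one color class, joined to the perimeter of $D^+$ by disjoint *rays* that cross the layers. Color the graph in $D^+$ properly with 0 and 1, giving $Y$ color 0. Let $M^-$ be obtained from $M$ by deleting everything in $D$ except the nodes of $Y$. The hub has the following property.

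(H) *For bounded $Z$, some layer $C$ misses $Z$, is joined to $Y$ by two rays missing $Z$, and lies in a block of $M-Z$ of large treewidth. Every path from outside $D^+$ to $D$ meets $C$ first.*

The next lemma uses criticality to choose the colors of branch nodes.

**Lemma 12** *Let $K$ be a fixed graph drawn in a disc, meeting the boundary only in leaves. Let $\sigma:V(K)\to\mathbb Z_2$ vanish on these leaves, and assign to them distinct nodes of $Y$ in the same cyclic order. For all sufficiently large $n$, the disc $D$ contains disjoint trees for the nodes of $K$ and paths for its edges, as in an expansion, except that the path for $uv$ has parity $\sigma(u)+\sigma(v)$. Each boundary leaf is represented by its assigned node.*

**Proof.** Replace each node of degree greater than three by a subcubic tree with constant $\sigma$. It then suffices to find a subdivision of $K$ in which each node $v$ has color $\sigma(v)$. A large wall contains a subdivision of $K$ with the prescribed leaves and with long paths. Nodes of degree at most two can be moved along their paths.

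We may also arrange that each node of degree three is at the center of a private subwall. Its three paths leave that subwall at nodes $t_1,t_2,t_3$, after crossing three disjoint cycles around a central brick. This brick has a node $v$ of the required color with degree at least three. Otherwise its nodes of that color would form a stable set $X$ with $|N(X)|=|X|$.

We claim that the disc of the subwall contains three paths from $v$ to $t_1,t_2,t_3$, meeting only at $v$. If not, a set $S$ of at most two other nodes separates $v$ from the $t_i$ there. One of the three cycles and one of the three paths miss $S$, so the component of $G-S$ containing $v$ lies inside that cycle. Its incident edges form a bipartite piece with at most two roots. By Lemma 5 this is a forest with at most two leaves, which is impossible as $d(v)\ge3$. We may therefore move the branch node to $v$. ∎

## 4 Odd Faces

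In this section we find a region with no flap edges and boundedly many odd faces.

Fix a region and a hub. A *handle* is a path of $M^-$ with both ends, and no other nodes, in $Y$. Disjoint handles are *in series* if the ends of each are consecutive in the cyclic order of all their ends.

**Lemma 13** *There is a constant $t_0$ such that, for all sufficiently large $n$, there are neither $t_0$ disjoint odd handles in series, nor $t_0$ disjoint subgraphs each formed by two handles with the same ends and different parities.*

**Proof.** Cut each of the $2m+1$ outer edges of $F$ and lead its two halves to consecutive points on the boundary of a disc. Put $\sigma(c_s)=1$ for all $s$, and $\sigma=0$ elsewhere. By Lemma 12, any $2m+1$ disjoint odd paths of $G$, attached in series to $Y$ and otherwise outside $D$, complete an expansion of $F$. By (3), there are no such paths.

Handles without flap edges are realized with their own parities. In the remaining cases Lemma 10 gives many switches with ends in $Y$. Degrees are bounded, so a fixed fraction of these switches are disjoint. By Ramsey's theorem, many are in series, or pairwise nested, or pairwise crossing along the top row. The first case has just been excluded. In the other two, all left ends precede all right ends. Group consecutive switches in pairs, and join the right ends of each pair through $D$, using an additional edge in Lemma 12. The pairs then serve as switches in series. ∎

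For an edge labeling $\gamma$ with values in $\mathbb Z_2$, a path is *$\gamma$-odd* if its labels sum to 1.

**Lemma 14** *Let $\mathcal L$ be a family of disjoint paths of $M^-$, each with one or both ends, and no other nodes, in $Y$. If $M^-$ has $k$ disjoint paths from a set $X$ to $Y$, or $k$ disjoint $\gamma$-odd handles, then they can be chosen to meet at most $2k$ members of $\mathcal L$.*

**Proof.** Choose them with as few edges outside $\bigcup\mathcal L$ as possible. Suppose they meet $L\in\mathcal L$ but contain no end of $L$ in $Y$. Follow $L$ from $Y$ to its first node $x$ on a chosen path. Substitute this part of $L$ for a part of that path from $x$ to $Y$. For a handle there are two choices, and one of them is $\gamma$-odd. The discarded part has an edge outside $\bigcup\mathcal L$, a contradiction. ∎

**Lemma 15** *Suppose that $\gamma$ vanishes on the edges in $D^+$. Either there is a large family of disjoint $\gamma$-odd handles, or, for some bounded $Z$, a block of $M-Z$ of large treewidth has no $\gamma$-odd cycle.*

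**Proof.** Apply Theorem 6(i) after subdividing the edges with label 0. If the first alternative fails, a bounded set $Z$ meets all $\gamma$-odd handles. Take $C$ as in (H). If its block had a $\gamma$-odd cycle, it would have a $\gamma$-odd path meeting $C$ exactly in its ends. That path lies outside $C$. It extends along $C$ and the two rays to a $\gamma$-odd handle missing $Z$, a contradiction. ∎

Let $Q$ be a nonempty bounded set of points in distinct faces outside $D^+$. Closing a handle through $D$ defines its *class* in $H_1(\Sigma\setminus Q;\mathbb Z_2)$. This space has dimension $g+|Q|-1$, where $g$ is the Euler genus. Each linear functional on it is represented by an edge labeling that vanishes in $D^+$.

A *band* is a large sequence of disjoint parallel handles. That is, consecutive handles, together with two arcs of the boundary of $D$, bound rectangles that lie side by side and avoid $Q$ and the interior of $D$. All handles of a band have the same class.

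Every large family of disjoint handles contains either a band or a large family in series of class zero. Indeed, disjoint essential arcs in a fixed surface fall into boundedly many parallel classes. The other arcs cut off discs avoiding $Q$, and these discs are pairwise nested or disjoint.

By Lemma 14, whenever Lemma 15 supplies a large family of handles, we may take it disjoint from large parts of any bounded number of given disjoint bands. It suffices to let the new family grow slowly enough.

Call a region *tame* if it has no flap edges and has a nonempty bounded set of *special* faces that includes

- every odd face,
- every face on the inner side of a cell edge, and
- at least one face at each node of $\partial M$.

**Lemma 16** *A tame region exists.*

**Proof.** Start with any region and hub, a set $Q$ of one point, and no bands. We maintain disjoint bands with linearly independent classes, the handles in each band having equal parity.

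Choose a functional $\omega$ whose value on each band is that parity. Extend the coloring $c$ of $D^+$ by zero, and put
$$\gamma(uv)=\pi(uv)+c(u)+c(v)+\omega(uv).$$
Then $\gamma$ vanishes in $D^+$ and sums to zero on each handle of each band. If the second alternative of Lemma 15 holds, stop. Otherwise we obtain a large family of $\gamma$-odd handles, disjoint from the bands after these are thinned. Those of class zero are odd, so by Lemma 13 the family contains a band. Add this band.

If the new class depends on the old ones, we enlarge $Q$. Take the middle handle of each band. The new one and some of the old ones, closed through $D$, sum to a null-homologous cycle with $\gamma$-value 1. This cycle is odd, and it is a sum of boundaries of faces avoiding $Q$. One of those faces is odd; add a point $q$ of it to $Q$. In each band keep a half, including the middle handle, whose rectangles avoid $q$. The same sum is now homologous to a small loop around $q$, so the classes are independent again. Moreover, whichever handle is later chosen from each band, these handles and $D$ separate $q$ from all earlier points of $Q$.

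Suppose that $t_0$ points have been added. For each, take an odd cycle on the boundary of its face. By 2-connectivity, (H) and Menger's theorem, two disjoint paths of $M^-$ join this cycle to $Y$. By Lemma 14, we may assume that all these paths together meet only boundedly many handles of the bands. From each band choose a handle that misses them and is neither first nor last. It also misses the odd cycles. The chosen handles and $D$ separate the $t_0$ cycles, with their paths, from one another. This contradicts Lemma 13.

Thus $|Q|\le t_0$. The number of bands is at most $g+|Q|-1$, so the process stops. It gives a region $B$ with no $\gamma$-odd cycle. A face of $B$ not incident to $\partial B$ is a face of $M$, and it is even unless it contains a point of $Q$. So $B$ has boundedly many odd faces. Each flap edge of $B$ has an end in $\partial B$ or bounds an odd face of length two, so there are boundedly many flap edges.

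Delete their ends and take a block $B'$ of large treewidth. This region is tame: declare special its odd faces, the faces incident to $\partial B'$, and one arbitrary face. ∎

## 5 Excluded Even Subdivisions

In this section we embed a piece of one obstruction in a piece of another and deduce the main theorem.

Among all tame regions, over all subsequences, choose $M$ with minimum Euler genus and then with the fewest special faces. Let $Q$ contain one point of each special face. Choose a hub avoiding the closures of these faces, and put $b=g+|Q|-1$.

**Lemma 17** *There are $b$ disjoint bands whose classes form a basis. If $N$ is the union of $D$ and one handle from each band, then every component of $\Sigma\setminus N$ is a disc containing exactly one point of $Q$.*

**Proof.** Given fewer than $b$ independent bands, choose a nonzero functional $\gamma$ vanishing on their classes. The first alternative of Lemma 15 gives a further independent band. Suppose instead that a block $B$ as in the second alternative exists.

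The region $B$ is tame. By the minimality of the genus, all its faces in $\Sigma$ are discs. Its cycles do not generate $H_1(\Sigma\setminus Q;\mathbb Z_2)$, so one of its faces contains two points of $Q$. Delete from $M$ everything inside that face. What remains is $B$ with some of its bridges, and is a region. It is tame, with this face replacing all the special faces inside it. This contradicts the choice of $M$.

If a component of $\Sigma\setminus N$ avoided $Q$, some handle would have that component on exactly one side. Its boundary would then give a linear dependence among the classes. So there are at most $|Q|$ components. Their Euler characteristics sum to $(2-g)-(1-b)=|Q|$, and the assertion follows. ∎

We next divide up the vortices. The *level* $\lambda(v)\in\mathbb Z_2$ of a node on a track, or of a terminal, is the parity of its distance from the start of its track, or along the path in Theorem 8(d). The *type* of a clean cell is its isomorphism class, with its two terminals and the entry and exit of each track marked, together with their levels. There are boundedly many types.

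The cell edges of $M$ form boundedly many paths with no inner nodes in $\partial M$. Orient them along their vortices. For a subpath $R$, define *markers* $p_0,p_1,\ldots$ as follows. The node $p_0$ is the first node of $R$, and $p_{s+1}$ is the first node for which the part from $p_s$ to $p_{s+1}$ contains every type occurring on $R$.

The *capacity* of a node set is the maximum number of disjoint paths of $M^-$ from it to $Y$. Call $R$ *rich* if its markers have large capacity.

**Lemma 18** *Each of these paths can be divided into boundedly many subpaths, each of which is rich or has bounded capacity.*

**Proof.** Use induction on the number of types on the path $R$. If $R$ is not rich, a bounded set $Z$ separates its markers from $Y$. A component of $R-Z$ containing a marker is also separated from $Y$ by $Z$. A component without a marker omits a type. Finally, each edge of $R$ incident to $Z$ has capacity at most two. ∎

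**Lemma 19** *There are large pieces $P_n^*$ of $G_n$, with boundedly many roots and with complements of equal profile, such that for every $i$ and all sufficiently large $j$, the piece $P_j^*$ contains an expansion of $P_i^*$ with the roots of $P_j^*$.*

**Proof.** Apply Lemma 18. Let $X$ consist of $\partial M$, the nodes of the subpaths of bounded capacity, and the ends of the rich subpaths. Then $X$ has bounded capacity $k$, and contains no inner node of a rich subpath.

Let $Z$ be a set of $k$ nodes separating $X$ from $Y$ in $M^-$. Each of $k$ disjoint paths from $X$ to $Y$ contains exactly one node of $Z$, and must reach it before the layer given by (H). Hence $Z$ misses $D$. Let $U$ be the node set of the component of $M-Z$ containing the nodes of $D$. By (H), $U\cap X=\emptyset$.

*Step 1: legs.* Begin with the bands of Lemma 17. For each rich path in turn, choose a large family of disjoint paths from its markers to $Y$, called its *legs*. Finally choose $k$ disjoint *root legs* from $X$ to $Y$. At each stage use Lemma 14, and discard the earlier paths that are met. If each family grows slowly enough, large parts of all earlier families survive.

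All these paths are now disjoint. The root legs contain $Z$, so the other paths lie in $U$. For $z\in Z$, let $\rho_z$ be the parity of the part of its root leg from $z$ to $Y$. Fix a handle $H_c$ in each band, let $\beta_c$ be its parity, and define $N$ from these handles.

Remove small open discs around $Q$ to obtain a surface $\Sigma_0$ with boundary. The components of $\Sigma_0\setminus N$ are annuli. From each node of $X$ and of each rich path, draw a *spoke* through a special face to the boundary, using the inner side at nodes on cell edges. Draw the spokes disjointly. The tips of the spokes of a rich path then occur consecutively and in order. Extended by their spokes, the legs are disjoint arcs across the annuli, and they cut the annuli into sectors.

*Step 2: runs.* At most $2b$ sectors have one of the $H_c$ on their boundary. For each rich path $R$, keep only a large *run* of consecutive legs with no such sector between them. The sectors of the run form a disc that meets $D$ in an arc and contains the corresponding part of $R$. No other leg meets this disc. Neither does a handle of a band, since it would have class zero.

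The union of this disc and $D$ contains no odd cycle. Hence there is an $\varepsilon_R\in\mathbb Z_2$ such that every path in the disc from a node $w$ of this part of $R$ to $Y$ has parity
$$\lambda(w)+\varepsilon_R.\tag{4}$$

Consider four consecutive legs of the run. The part of $R$ between the starting nodes of the middle two contains every type of $R$, and lies in the closed sector between them. Choose there a cell edge of any desired type. From its two ends, follow $R$ in opposite directions until the first and fourth legs are reached, and follow those legs to $Y$. The two resulting paths are disjoint.

Using successive groups of four legs, we can therefore select any bounded sequence of types of $R$, in order along $R$, with disjoint paths from all ends of the selected edges to $Y$. These paths lie in the disc of the run, arrive in order, and have the parities (4).

*Step 3: the piece.* We claim that the nodes of a rich path $R$ in $U$ form a subpath. Otherwise some $z\in Z$ lies on $R$ between nodes $u_1,u_2\in U$. The initial part of the root leg through $z$ joins some $x\in X$ to $z$ and avoids $U$. With the spokes of $x$ and $z$, it forms an arc in one annulus, with both ends on the boundary of $\Sigma_0$. As $x$ is not an inner node of $R$, these ends alternate with the tips of the spokes of $u_1$ and $u_2$. So the arc separates $u_1$ or $u_2$ from $N$. This is impossible, since both are joined to $D$ within $U$.

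Thus the edges of $R$ with an end in $U$ form a subpath $R'$, whose ends lie in $Z$. Let $M^*$ be formed by all edges of $M$ with an end in $U$. Its cell edges are exactly those of the paths $R'$. Let $P^*\subseteq G$ be obtained from $M^*$ by replacing each cell edge by its whole cell. Its roots are $Z$ and the two ends of the part of each track over each $R'$.

This is a piece. A node of $U$ is not in $\partial M$, so all its edges in $G$ belong to $P^*$. Any other nonroot lies only in cells of a single $R'$. These cells are clean, so the node is not exposed and its edges also belong to $P^*$. The piece is large, since it contains the wall in $D$.

The following data take only boundedly many values, so we may assume that they do not depend on $n$:

1. the numbers of bands, root legs and rich paths, and the set of types on each rich path;
2. the cyclic order around $D$ of the ends of the $H_c$, the root legs, and the first and last legs of the runs;
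3. whether each $H_c$, closed through $D$, is one-sided or two-sided;
4. the parities $\beta_c$, $\rho_z$ and $\varepsilon_R$;
5. the levels of the track ends, and which track ends coincide;
6. the profile of the complement of $P^*$.

*Step 4: cutting open $P_i^*$.* Fix $i$, and draw a graph $K$ in its surface $\Sigma_0$. Start with $M^*$ and delete the cell edges. For each end of each deleted edge, add a pendant edge running beside its spoke, on the side of the deleted edge, to a *cell leaf* on the boundary. For each $z\in Z$, add a pendant edge running back along its root leg and spoke to a *root leaf*. Give the new edges parity 0.

The cell leaves of $R'$ span a boundary arc $I_R$, which contains the tips of the run. These arcs are disjoint and contain no root leaf.

For each $c$, draw a *cut*: an arc with both ends on the boundary that crosses $H_c$ once. Draw the cuts disjointly, avoiding the rest of $N$, the extended legs, the arcs $I_R$ and all nodes. This is possible because the sectors beside $H_c$ do not belong to runs. Since $\Sigma_0$ is a thickening of $N$, cutting along these arcs produces a disc. The copies of the cuts, the root leaves and the arcs $I_R$ appear on its boundary in the order given by item 2. Item 3 determines how the two copies of each cut are identified.

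Let $\omega(e)$ be the sum of $\beta_c$ over all crossings of an edge $e$ with the cuts. The labelings $\pi$ and $\omega$ agree on the nonspecial faces and on the closed handles $H_c$, and hence on all cycles of $M$. There is therefore a function $\sigma$ on $V(M)$, vanishing on $Y$, such that
$$\pi(uv)=\sigma(u)+\sigma(v)+\omega(uv).\tag{5}$$
Extend $\sigma$ to the leaves of $K$ by the same equation.

No cut crosses a leg, so the root leaf of $z$ has value $\rho_z$. A cell leaf at $w$ has value $\lambda(w)+\varepsilon_R$. To see this, go from the leaf to $w$, along $R$ to a marker $p$ of the run, and along the spoke of $p$. This curve and a subarc of $I_R$ bound a disc, so the curve crosses each cut an even number of times. The value is thus $\sigma(p)+\lambda(p)+\lambda(w)$, and $\sigma(p)=\lambda(p)+\varepsilon_R$ by (4).

*Step 5: the embedding.* Let $j$ be sufficiently large. In $G_j$, take as many handles from band $c$ as there are crossings of $K$ with cut $c$. Take the root legs from $Z$ onward. On each rich path use Step 2 to select the sequence of types of the corresponding path $R'$ in $G_i$.

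The rectangles of a band contain no leg and no handle of another band. By items 2 and 3, the ends of all the chosen paths in $Y$ therefore occur in the same order as the boundary leaves of the cut-open graph $K$. Moreover, each handle joins the two nodes corresponding to the two copies of one crossing.

Apply Lemma 12 to the cut-open graph, using $\sigma$ on the nodes of $M^*$ and 0 on the boundary. Attach the chosen handles and legs. By (5) and the values found for the leaves, each edge $e$ of $K$ becomes a path of parity $\pi(e)$. Thus old edges become odd paths. Pendant edges become even paths, ending at the correct roots or at terminals of selected cells; add these even paths to the trees at which they start. Replace any cell edges used by the paths by their segments, which avoid the tracks.

Finally, map each cell of $P_i^*$ isomorphically to its selected cell. Along each track, join the exit of a selected cell to the entry of the next, and join the first and last selected cells to the track ends. These connecting paths are even, by the definition of a type and item 5. They form the trees for the track nodes of $P_i^*$. Cells of different paths $R'$ share only roots, and item 5 guarantees the same identifications in both graphs. We have obtained the required expansion inside $P_j^*$. ∎

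**Theorem 20** *For every $\delta\ge0$ there is an integer $f(\delta)$ such that every connected critical graph of defect greater than $\delta$ contains a connected critical subgraph $H$ with*
$$\delta<\delta(H)\le f(\delta).$$
*Consequently there is a finite set $\mathcal O_\delta$ of graphs such that a graph belongs to $T^\delta$ if and only if it contains no even subdivision of a member of $\mathcal O_\delta$.*

**Proof.** For $\delta=0$ an odd cycle serves as $H$. Let $\delta\geq1$, and suppose that there are infinitely many reduced obstructions. In Lemma 19, choose $i$ so that a component of $P_i^*$ has cycle rank at least $m$. Then choose $j$ sufficiently large, with $\mu(P_j^*)>\mu(P_i^*)$. The expansion is a proper subgraph of $P_j^*$, contrary to Lemma 3(ii).

Hence the set $\mathcal O_\delta$ of reduced obstructions is finite. Every graph outside $T^\delta$ contains an obstruction, and so contains an even subdivision of a member of $\mathcal O_\delta$. Conversely, such a subdivision is connected and critical, with defect greater than $\delta$. Let $f(\delta)$ be the largest defect in $\mathcal O_\delta$. ∎

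Kawarabayashi, Reed and Wollan [11] showed that, for fixed $k$, one can decide in polynomial time whether $k$ given pairs of nodes are joined by disjoint paths of prescribed parities, and find the paths if they exist.

**Theorem 21** *For each fixed $\delta\geq0$ there is a polynomial time algorithm that decides whether a graph belongs to $T^\delta$ and, if it does not, finds a connected critical subgraph of defect greater than $\delta$.*

**Proof.** For each $H\in\mathcal O_\delta$, try all choices of images of its nodes and of the first and last edges of the paths replacing its edges. Each choice leaves a disjoint paths problem with a fixed number of paths and prescribed parities. ∎

By the results of [3] and [20] quoted at the outset, $G\in T^\delta$ exactly when, for every subgraph $G'$, the system defining $P^\delta(G')$ includes all nontrivial rank facets of the stable set polytope of $G'$. Theorems 20 and 21 thus characterize and recognize this polyhedral property for each fixed $\delta$.

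## 6 A Missing Defect

In this section we show that the values $f(0)=1$ and $f(1)=2$ do not extend to $f(\delta)=\delta+1$. The example comes from the usual reduction of satisfiability to node cover, applied to all sixteen full clauses on four variables.

**Theorem 22** *There is a connected critical graph of defect 34 with no connected critical subgraph of defect 33.*

**Proof.** For $i=1,\ldots,4$, take an adjacent *pair* $v_{i,0},v_{i,1}$. For each $s\in\{0,1\}^4$, take a clique $C_s=\{(s,1),\ldots,(s,4)\}$, and join $(s,i)$ to $v_{i,s_i}$. The resulting graph $G$ has 72 nodes.

A stable set containing $v_{1,t_1},\ldots,v_{4,t_4}$ misses $C_t$, so $\alpha(G)\le19$. These four nodes, with a node $(s,i)$ satisfying $s_i\ne t_i$ for each $s\ne t$, form a stable set $S_t$ of size 19. Hence $\delta(G)=34$.

Each edge has a *witness*, a set of 20 nodes spanning only that edge.

- For the edge from $(t,i)$ to $v_{i,t_i}$, add $(t,i)$ to $S_t$.
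- For the edge from $(s,i)$ to $(s,j)$, choose $t$ differing from $s$ in positions $i$ and $j$, and use both nodes in $S_t$.
- For pair $i$, choose $j\ne i$. Take both nodes of pair $i$, all nodes $(s,j)$, and one node from each pair other than $i$ and $j$.

Thus $G$ is critical. Suppose that $H\subseteq G$ is connected and critical with defect 33. Then $W=V(G)\setminus V(H)$ has odd size.

Choose $j$ uniformly at random, and take all nodes $(s,j)$ and a random node of every pair other than $j$. This maximum stable set contains each node with probability at most $3/8$. Hence $\alpha(H)\ge19-3|W|/8$ and $\delta(H)\le34-|W|/4$. So $|W|\le3$.

Any three nodes are missed by a maximum stable set. If they contain no pair, choose $j$ different from their indices. If they contain pair $j$, use that $j$, and if necessary replace one node $(s,j)$ by $(s,h)$, choosing $v_{h,1-s_h}$. Thus $|W|=3$ would give $\delta(H)\le31$. We conclude that $|W|=1$ and $\alpha(H)=19$. In particular, $H$ contains every edge that has a witness avoiding $W$. By symmetry there are two cases.

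If $W=\{v_{1,0}\}$, choose $s$ with $s_1=0$. Taking $t$ complementary to $s$ shows that $H$ contains all edges of $C_s$. The node $(s,1)$ has no neighbor in $H$ outside $C_s$. Hence no edge leaving $C_s$ is critical, since its end in $C_s$ could be exchanged for $(s,1)$. So $H$ is disconnected.

If $W=\{(s,1)\}$, let $s'$ differ from $s$ only in position 1. For $t\ne s'$, the set $S_t$ can be chosen to avoid $W$. It follows that $H$ contains every edge of $G-W$ except possibly the four edges leaving $C_{s'}$. Even without these four edges the stability number is 19: a stable set containing all $v_{i,t_i}$ misses $C_t$ if $t\ne s'$, and misses $C_s$ if $t=s'$. So none of the four can be a critical edge of $H$, and $H$ is again disconnected. ∎

## 7 Final Remarks

The proof of Theorem 20 passes to subsequences throughout. It gives no bound on $f(\delta)$, and Theorem 21 establishes that an algorithm exists without exhibiting the list $\mathcal O_\delta$ that it uses. It would be of interest to find an explicit bound, and to determine $\mathcal O_2$. We also do not know the least $\delta$ for which $f(\delta)=\delta+1$ fails. By [19] and Theorem 22, it lies between 2 and 32.

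Our results concern rank facets only. Gerards and Shepherd [8] characterized the graphs all of whose subgraphs have stable set polytopes described by edges and odd cycles. One may ask whether a finite list of excluded even subdivisions exists when all facets of all subgraphs are required to have defect at most $\delta$, in the sense of [12]. The present proof does not answer this, because weighted rooted graphs have infinitely many profiles.
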